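# The Limits of Scale-Invariant Priors: Optimal Noise Exponents for Image Super-Resolution and Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale invariance allows an image model to be learned from blurry measurements alone, but the theory behind this assumes that the images can then be recovered. We determine how stable that recovery can be. We consider self-similar random images with stationary gradient, finite second moments and a positive number of bits per pixel, observed over a large field of view in white Gaussian noise of level $\sigma$. For $r$-fold super-resolution, no reconstruction method has a root mean squared error $O(\sigma^\theta)$ with $\theta>1/r^2$, however low-dimensional the distribution is. For narrowing a Gaussian blur by a factor $r$ from unsampled data, the limit is $1/r$. We construct one stationary, isotropic, self-similar distribution that attains these exponents for every $r$, every Gaussian blur, and every alias-free filter that does not vanish inside its band. The super-resolution limit also holds for scale-invariant sets of bounded images that contain a stationary texture of positive bit rate. In contrast, compactly supported semi-algebraic images of bounded complexity are recovered from alias-free low-pass samples with Lipschitz stability, without any separation condition.

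## I. Introduction

An imaging system records
$$y=A(z)+\sigma\varepsilon,$$
where $z$ is the latent image, $A$ blurs and possibly samples it, and $\varepsilon$ is white Gaussian noise. Since $A$ suppresses high frequencies, fine detail has to be inferred from a model of the images.

Scanvic, Davies, Abry and Tachella [1] showed that such a model can be learned without ground truth when it is scale-invariant. Following [2], they separate *model identification*, which asks whether the measurements determine the set of images, from *image recovery*, which asks whether an image in that set is determined by its measurement. They prove the first. They assume the second, on the grounds that low-dimensional sets are recoverable in compressed sensing [3].

These two requirements pull in opposite directions. Identification works because all scales look alike. But then a high-resolution pixel carries as much information as a low-resolution one, and $r$-fold super-resolution asks for $r^2$ times as many pixels. In this work, we compute the exact cost of this conflict. Our contributions are as follows:

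1. We bound the noise exponent of every method, supervised or not, on every self-similar distribution with stationary gradient, finite second moments and positive rate. The bound is $r^{-2}$ for super-resolution, and $r^{-2\gamma/(\gamma+2)}$ for deblurring when the frequency response decays like $e^{-c|\xi|^\gamma}$. We also give a super-resolution bound for sets of bounded images that needs only finitely many scales.
2. We construct a distribution that attains these exponents simultaneously for all $r$ and all filters satisfying a regularity condition.
3. We prove Lipschitz stability of bandlimited super-resolution, with noise amplification polynomial in $r$, for globally subanalytic families of bounded, compactly supported images.

## II. Related work

*a) Self-supervised imaging.* Identification under group invariance is studied in [1], [2], and conditions under which a self-supervised loss yields the posterior mean are given in [4]. We bound the error of the posterior mean itself.

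*b) Scale-invariant models.* Natural images have approximately scale-invariant statistics [5], which Mumford and Gidas model by random wavelet expansions [6]. Recent architectures rely on self-similarity to predict fine scales from coarse ones [7].

*c) Limits of super-resolution.* Baker and Kanade [8] showed that the reconstruction constraints weaken quickly with the magnification. Accuracy bounds can also be computed from a given dataset [9]. Neither approach gives a noise exponent for a class of priors.

*d) Analog compression.* The closest results relate robust decoding to dimension. Wu and Verdú [10] do so for independent sources, and Gutman and Śpiewak [11] bound the compression rates of stationary sources under Hölder decoders. Such dimension counts give no obstruction for sources of dimension zero. We cover these too, by iterating Shannon's source–channel converse across scales. Our construction borrows digit interleaving from analog coding [12], [13], and the repetition of a message across scales from fractal modulation [14].

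*e) Images of finite complexity.* Stability estimates are known for clustered point sources [15], and Hölder estimates are known near sets defined by one polynomial inequality [16]. Our Lemma 4 extends Wiener's inequality for positive definite functions [17], and quantifies the principle that a spectral gap forces sign changes [18]. The use of o-minimality to count the oscillations of a parametric integral follows [19].

## III. Recovering scale-invariant images

Images are real tempered distributions on $\mathbb R^2$, and $(\Sigma_sz)(u)=z(u/s)$. The filter $h$ is a real Schwartz function, and $\hat h(\xi)=\int h(u)e^{-2\pi i\xi\cdot u}du$. Its bandwidth $\xi_h$ is the radius of the smallest centered disc outside which $\hat h$ vanishes. We write
$$X_s=h*\Sigma_sz .$$
We observe $y=X_1+\sigma\varepsilon$, where $\varepsilon$ is standard Gaussian white noise on $L^2(m)$, independent of $z$. We consider two settings.

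- **Super-resolution.** The measure $m$ is the counting measure on $\mathbb Z^2$. The filter is arbitrary, so aliasing is allowed. We set $\gamma=\infty$.
- **Deblurring.** The measure $m$ is the Lebesgue measure, and $|\hat h(\xi)|\le Ce^{-c|\xi|^\gamma}$ for some $0<\gamma<\infty$. Gaussian blur has $\gamma=2$.

The target is $X_r$ for some $r>1$, which is what the same camera would record without noise after an $r$-fold zoom. Equivalently, $X_r(u)=(h_r*z)(u/r)$ with $\hat h_r(\xi)=\hat h(\xi/r)$. For bandlimited $h$, the factor $r$ is the ratio of bandwidths used in [1].

Let $\Lambda_L=[-L,L]^2$ and $\|X\|_L^2=m(\Lambda_L)^{-1}\int_{\Lambda_L}X^2\,dm$.

**Definition 1 (Random image, self-similarity).** A *random image* is a random tempered distribution $z$ with stationary gradient, such that $(\mathbb E\langle z,\varphi\rangle^2)^{1/2}$ is bounded by a Schwartz seminorm of $\varphi$. It is *self-similar* with index $H$ if, for all $s>0$, the gradients of $\Sigma_sz$ and $s^{-H}z$ have the same law.

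Working with gradients includes the $1/|\xi|^2$ power spectrum, for which $H=0$.

**Definition 2 (Noise exponent).** The optimal error per pixel is
$$\mathcal E_r(\sigma)=\limsup_{L\to\infty}\ \inf_f\ \mathbb E\,\|X_r-f(y|_{\Lambda_L})\|_{rL}^2,$$
where $f$ ranges over all measurable maps. The *noise exponent* $\theta_r$ is the supremum of the $\theta$ such that $\mathcal E_r(\sigma)=O(\sigma^{2\theta})$ as $\sigma\to0$.

An error proportional to the noise corresponds to $\theta_r=1$.

**Definition 3 (Rate).** With $I$ denoting mutual information, let
$$R_s(D)=\limsup_{L\to\infty}\frac{\inf\{I(X_s|_{\Lambda_L};W):\ \mathbb E\|X_s-W\|_L^2\le D\}}{m(\Lambda_L)} .$$
The image has *positive rate* if $R_1(D)>0$ for some $D>0$.

This excludes only images that can be described, at every fixed precision, with a vanishing number of bits per pixel.

**Theorem 1.** *In either setting, every self-similar random image of positive rate satisfies*
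$$\theta_r\le\theta_r^\star:=r^{-2/(1+2/\gamma)}\qquad\text{for all } r>1 .$$

The theorem assumes nothing about dimension, so sparsity and manifold structure cannot circumvent it. Intuitively, a better exponent would let us super-resolve repeatedly, and extract more bits from a measurement than it contains.

The bound is exact. We call a filter *regular* in the following cases:

- in super-resolution, if $0<\xi_h\le1/2$ and $\hat h(\xi)\ne0$ for $|\xi|<\xi_h$;
- in deblurring, if $\hat h$ has no zeros and $-\log|\hat h(\xi)|\sim\lambda|\xi|^\gamma$ as $|\xi|\to\infty$, for some $\lambda>0$.

**Theorem 2.** *For each $H\in(-1,0)$ there is a stationary, rotation-invariant, self-similar random image $z$ of index $H$ with the following properties. For every regular filter, in either setting, $z$ has positive rate and*
$$\theta_r=\theta_r^\star\qquad\text{for all }r>1 .$$
*Moreover, the noiseless measurement on the whole plane determines $z$ almost surely.*

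These indices correspond to power spectra $S(\xi)\propto|\xi|^{-2-2H}$, which include the exponent of about $1.8$ measured in [5]. For a Gaussian image with the same spectrum, the optimal error is that of the Wiener filter, $\int|\hat h_r|^2S\sigma^2/(\sigma^2+|\hat h|^2S)\,d\xi$. Table I compares the resulting exponents.

**Table I. Noise exponents for regular filters.**

| Problem | Gaussian prior | Best self-similar prior of positive rate |
|---|---|---|
| Super-resolution | $0$ | $1/r^2$ |
| Gaussian deblurring | $1/r^2$ | $1/r$ |
| Deblurring of order $\gamma$ | $r^{-\gamma}$ | $r^{-2\gamma/(\gamma+2)}$ |

The framework of [1] requires only the *set* of images to be scale-invariant, and real images are scale-invariant over a limited range. The super-resolution bound survives both relaxations. Write $\|X\|_{\rm rms}=\limsup_L\|X\|_L$.

**Theorem 3.** *In the super-resolution setting, let $z$ be a stationary random image of positive rate. Let $\mathcal Z$ be a set of functions bounded by $1$ that almost surely contains $\Sigma_{r^{-j}}z$ for $j=1,\dots,J$. Suppose that, for some $C_0\ge1$ and $0<\theta\le1$,*
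$$\|h*\Sigma_r(z_1-z_2)\|_{\rm rms}\le C_0\,\|h*(z_1-z_2)\|_{\rm rms}^\theta\qquad\text{for all }z_1,z_2\in\mathcal Z. \tag{1}$$
*Then $1+\log C_0\ge c\,(\theta r^2)^J/J$, where $c>0$ depends only on $h$, $r$ and the law of $z$. In particular, if $\mathcal Z$ is scale-invariant, then $\theta\le1/r^2$.*

Here $z$ need not be self-similar. Above the exponent $1/r^2$, the stability constant grows doubly exponentially with the number of scales. All proofs are in the appendix.

## IV. Proposed construction

The image of Theorem 2 stores its fine scales in the low-order digits of its coarse scales.

*a) Frame.* Draw independent uniform $\omega_i\in\{0,1\}^2$ for $i\in\mathbb Z$. Take the usual random dyadic grid, whose squares of side $2^{-j}$ are shifted by $\sum_{i>j}2^{-i}\omega_i$. These squares are nested, and their law is invariant under translations and doubling. Independently, apply a uniform rotation $P$ and a dilation $2^U$ with $U$ uniform on $[0,1]$.

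We call the resulting squares, together with $P$, the *frame*. Its law is invariant under all translations, rotations and scalings. A square $Q$ of side $\ell_Q$ has local coordinates $T_Q(u)=P^{-1}(u-u_Q)/\ell_Q$, which map it onto $[0,1)^2$. Its children $Q_1,\dots,Q_4$ are ordered in a fixed way in these coordinates.

*b) Bits.* Give each square an independent uniform sign $b_Q(0)$, and define recursively
$$b_Q(4n+i)=b_{Q_i}(n),\qquad n\ge0,\quad 1\le i\le4. \tag{2}$$
The sequence $b_Q$ lists the signs of all squares contained in $Q$. For fixed $n$, the signs $b_Q(n)$ of squares of equal side are independent.

*c) Atoms.* Let $g$ be a smooth two-dimensional Meyer scaling function. It is a real Schwartz function with orthonormal integer translates and spectrum in $[-\frac23,\frac23]^2$. For integers $K\ge0$, set $p_K=(2K,3)$, $\rho_K=|p_K|-1$ and
$$\Psi_{Q,K}(u)=\sqrt2\,g(T_Qu)\cos(2\pi p_K\cdot T_Qu).$$
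Then $\rho_0=2$ and $0<\rho_{K+1}-\rho_K\le2$. The spectrum of $\Psi_{Q,K}$ lies in $\rho_K\le\ell_Q|\xi|\le\rho_K+2$.

Distinct pairs $(\ell_Q,K)$ have disjoint spectra. Indeed, the second frequency coordinate separates the sides, because $11/3<2\cdot7/3$, and the first separates the values of $K$. The atoms are therefore orthogonal, with norms $\ell_Q$.

*d) Amplitudes.* Let $n_K$ be the least integer $n\ge0$ with $4\log(n+e)\ge\rho_K^2$, so that $n_0=0$. Set
$$a_{K,n}=\exp\Big(-\frac{8n\log(n+e)}{\rho_K^2}\Big),\qquad c_{Q,K}=\sum_{n\ge n_K}a_{K,n}\,b_Q(n).$$
For $n\ge n_K$ we have $a_{K,n+1}\le e^{-2}a_{K,n}$ and $a_{K,n}\le e^{-2n}$. Since $n_K$ grows faster than $K$,
$$\sum_K\sum_{n\ge n_K}a_{K,n}^\eta<\infty\qquad\text{for all }\eta>0. \tag{3}$$

*e) The image.* Let $\Pi(u)=\cos2\pi u_1+\cos2\pi u_2+\sin2\pi(u_1+u_2)$. By periodicity, $\Pi\circ T_Q$ is the same function $\Pi_\ell$ for all squares of side $\ell$. Define $z=z_{\rm b}+z_{\rm p}$, where
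$$z_{\rm b}=\sum_{Q,K}\ell_Q^H\,c_{Q,K}\Psi_{Q,K},\qquad z_{\rm p}=\sum_\ell\ell^H\,\Pi_\ell .$$
The pilot $z_{\rm p}$ serves to reveal the frame.

The terms of side $\ell$ sum to a function bounded by $C\ell^H$, with spectrum in $|\xi|\ge1/\ell$. The sum over large sides converges uniformly, since $H<0$. The small sides pair with a Schwartz function to give terms smaller than any power of $\ell$. Hence $z$ is a random image, and $h*z_{\rm b}$ and $h*z_{\rm p}$ are bounded. The invariance of the frame makes $z$ stationary, rotation-invariant and self-similar of index $H$.

## V. Images of finite complexity

The preceding limits concern images whose information grows with their area. For scenes with a bounded number of parts, the recovery assumption of [1] is justified in great generality.

A real measure on $\mathbb R$ *changes sign at most $n$ times* if $\mathbb R$ splits into at most $n+1$ intervals, possibly points, on each of which it has constant sign. An image $f$ has *oscillation at most $n$* if, for almost every unit vector $\omega$, the derivative of the projection $t\mapsto\int f(t\omega+v\omega^\perp)\,dv$ is a finite measure that changes sign at most $n$ times.

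**Theorem 4.** *Let $\xi_h<1$ and $\hat h(0)\ne0$. Let $\mathcal Z$ be a set of bounded, compactly supported images whose differences have oscillation at most $n$, where $n\ge1$. Then, for all $z_1,z_2\in\mathcal Z$ and $r\ge1$,*
$$r^{-1}\|h*\Sigma_r(z_1-z_2)\|_{\ell^2(\mathbb Z^2)}\le C_{n,h}\,r^n\,\|h*(z_1-z_2)\|_{\ell^2(\mathbb Z^2)}. \tag{4}$$
*The oscillation hypothesis holds in the following cases.*

1. *It holds for some $n$ if $\mathcal Z=\{F(a,\cdot):a\in\mathbb R^k\}$ with $F$ globally subanalytic, and in particular with $F$ semi-algebraic.*
2. *It holds with $n=6T(q+1)$ for the set of sums of $T$ polynomials of degree at most $q$, each restricted to a triangle. For this set, no exponent below $2T$ is possible in (4).*

The factor $r^{-1}$ accounts for the smaller pixels. The first case includes vector graphics with a bounded number of Bézier edges of bounded degree, and ReLU coordinate networks of fixed size restricted to a rectangle. Adding a scale parameter makes any such family scale-invariant. The constant does not depend on the size, contrast or separation of the objects.

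## VI. Conclusion

For self-similar distributions of positive rate, the best possible noise exponent is $1/r^2$ for super-resolution with a regular filter, and $1/r$ for Gaussian deblurring. The symmetry that makes the model identifiable therefore also rules out an error proportional to the noise. Since the bound applies equally to supervised methods, it is consistent with the parity between the two approaches reported in [1].

Our distributional results concern exponents as $\sigma\to0$ and do not predict the error at a given noise level. Attainment is proved for $-1<H<0$ and regular filters, by a distribution that is not meant to model photographs. We have not shown that Theorem 3 is sharp among sets of bounded images. It would be useful to know where realistic models lie between the two columns of Table I.

## Appendix

### A. Three lemmas

**Lemma 1.** *If $\mathcal E_r(\sigma)<D'$, then $r^2R_r(D')\le R_1(D)+D/(2\sigma^2)$ for all $D>0$.*

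*Proof.* Restrict $X_1$ and $y$ to $\Lambda_L$. For large $L$, some $f(y)$ approximates $X_r$ on $\Lambda_{rL}$ with distortion at most $D'$. By data processing, $I(X_r|_{\Lambda_{rL}};f(y))\le I(X_1;y)$.

Let $W$ approximate $X_1$ with distortion at most $D$, with $(X_1,W)$ independent of the noise. Then
$$I(X_1;y)\le I(X_1;W)+I(X_1;y\mid W).$$
The last term is at most the expected relative entropy between the Gaussian noise laws centered at $X_1$ and at $W$, which is at most $m(\Lambda_L)D/(2\sigma^2)$. Optimize over $W$ and use $m(\Lambda_{rL})/m(\Lambda_L)\to r^2$. ∎

**Lemma 2.** *For small $D$, $R_1(D)\le C(\log 1/D)^{1+2/\gamma}$. In super-resolution, $R_1(D)\le\frac12\log(1+V/D)+2$ for all $D$, where $V$ bounds the mean squared difference of adjacent pixels.*

*Proof.* An integer variable with second moment at most $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$.

In super-resolution, round each pixel to a multiple of $\sqrt D$. Encode the pixel at the origin, and the differences along a spanning tree of the grid. These integer differences have second moments at most $2V/D+2$, which gives the bound.

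In deblurring, the spectral measure of $\nabla z$ is tempered. Since $\sup_{t\ge0}t^ke^{-ct^\gamma}\le(Ck^{1/\gamma})^k$, there is a $C_1$ such that
$$\big(\mathbb E|\partial^\alpha X_1(u)|^2\big)^{1/2}\le(C_1|\alpha|^{1/\gamma})^{|\alpha|},\qquad|\alpha|\ge1 .$$
Given an integer $M\ge1$, tile the plane with squares of side $\ell=e^{-2}M^{1-1/\gamma}/C_1$. On each square, take the Taylor polynomial of degree $M-1$ at the center. Its root mean squared (rms) error is at most $(\ell C_1M^{1/\gamma})^M/M!\le e^{-M}$.

The normalized coefficients $(\ell/2)^{|\alpha|}\partial^\alpha X_1/\alpha!$ with $1\le|\alpha|<M$ have rms at most $e^M$. So do the differences between the constant terms of adjacent squares. Round all coefficients to multiples of $e^{-M}/M^2$, and encode the constant terms along a spanning tree. Each square needs at most $M^2$ numbers, each of entropy $O(M)$. Hence $R_1(4e^{-2M})\le CM^3/\ell^2\le C'M^{1+2/\gamma}$. ∎

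**Lemma 3.** *Let $z$ be stationary, and let $\mathcal V(u)$ be the minimum mean squared error for $(h_r*z)(u)$ given $y$ on the whole plane. Then*
$$\mathcal E_r(\sigma)\le\limsup_L\ m(\Lambda_L)^{-1}\int_{\Lambda_L}\mathcal V(u/r)\,dm(u).$$

*Proof.* For $u\in[0,1]^2$, let $\mathcal V_\rho(u)$ be the same error given only $y|_{\Lambda_\rho}$. Both functions are continuous, since $h_r*z$ is continuous in mean square. By martingale convergence, $\mathcal V_\rho$ decreases to $\mathcal V$, and the convergence is uniform by Dini's theorem. By invariance under $\mathbb Z^2$, this approximation applies at all points of $\Lambda_L$ farther than $\rho+1$ from the boundary. The other points have bounded variance and form a vanishing fraction. ∎

### B. Proof of Theorem 1

Adding a square-integrable random constant $c$ to a field raises neither its rate nor, beyond a factor $4$, its distortion. Indeed, given an approximation $W$ with distortion $D$, add to it $c$ rounded to a multiple of $\sqrt D$. The mutual information increases by at most the entropy of this rounded variable, which does not depend on $L$.

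The fields $X_r-X_r(0)$ and $r^{-H}(X_1-X_1(0))$ have the same law. Applying the preceding observation twice gives
$$R_r(D')\ge R_1(16r^{2H}D'). \tag{5}$$

Suppose that $\theta_r>\theta_r^\star$, and fix $\theta$ with $\theta_r^\star<\theta<\min(\theta_r,1)$. Choose $D_0$ with $R_0:=R_1(D_0)>0$, and let $\eta=(r^2-1)R_0$. For small $D$ and $\sigma^2=D/\eta$, we have $\mathcal E_r(\sigma)<D^\theta/(16r^{2H})$. Lemma 1 and (5) give $r^2R_1(D^\theta)\le R_1(D)+\eta/2$, that is,
$$R_1(D)-R_0/2\ \ge\ r^2\big(R_1(D^\theta)-R_0/2\big).$$
Starting from a sufficiently small $D\le D_0$, induction yields
$$R_1\big(D^{\theta^{-j}}\big)\ge r^{2j}R_0/2\qquad\text{for all }j\ge0.$$
Lemma 2 bounds the left side by $C\theta^{-j(1+2/\gamma)}$. This is a contradiction, since $\theta^{-(1+2/\gamma)}<r^2$. ∎

### C. Proof of Theorem 2

Let $z$ be the image of Section IV. Fix $0<B<1/2$ such that $\hat h\ne0$ on $|\xi|\le B$. A *layer* is the part of $z_{\rm b}$ with fixed $(\ell,K,n)$, where $n\ge n_K$:
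$$\ell^Ha_{K,n}\sum_{Q:\,\ell_Q=\ell}b_Q(n)\Psi_{Q,K}.$$

**Step 1: the measurement determines the frame.** For integer $L$ and $|\xi|\le B$, let
$$G_L(\xi)=m(\Lambda_L)^{-1}\int_{\Lambda_L}e^{-2\pi i\xi\cdot u}\,y\,dm .$$
The filtered pilot is an absolutely convergent sum of sinusoids, and there is no aliasing. Its contribution therefore tends, for every $\xi$, to $\hat h(\xi)\mathcal A(\xi)$, where $\mathcal A(\xi)$ is the amplitude of $z_{\rm p}$ at frequency $\xi$.

The other contributions tend to zero uniformly in $\xi$, almost surely. To see this, condition on the frame. Squares of side greater than $\ell_0$ contribute at most $C\ell_0^H$. Let $G_L^0$ be the contribution of the noise and the remaining squares.

By the Khintchine and Bessel inequalities, integrating a filtered layer against a test function $\varphi$ gives a variable whose $L^4$ norm is at most $C\ell^{1+H}a_{K,n}\|\varphi\|_{L^2(m)}$. These bounds are summable over the layers with $\ell\le\ell_0$, by (3) and $H>-1$. Hence, for all $\xi$,
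$$\mathbb E|G^0_L(\xi)|^4+L^{-4}\,\mathbb E|\nabla G^0_L(\xi)|^4\le CL^{-4}.$$
Sobolev's inequality on $O(L^2)$ squares of side $1/L$ gives $\mathbb E\sup_{|\xi|\le B}|G_L^0|^4\le CL^{-2}$, which is summable in $L$. Letting $\ell_0\to\infty$ proves the claim.

Thus $y$ determines $\mathcal A$ on $|\xi|\le B$. The function $\mathcal A$ is nonzero exactly at the points $\pm\xi_1$, $\pm\xi_2$ and $\pm(\xi_1+\xi_2)$, where $\xi_i=Pe_i/\ell$ and $\ell$ ranges over the sides. This determines the sides and $\pm P$. The ratio $\mathcal A(\xi_1)\mathcal A(\xi_2)/\mathcal A(\xi_1+\xi_2)$ is a positive multiple of $i$, and replacing $P$ by $-P$ conjugates it, so $P$ is determined. The phases of $\mathcal A(\xi_1)$ and $\mathcal A(\xi_2)$ then locate all large squares, and hence all squares.

From now on we condition on the frame and subtract the pilot. All constants and $o(1)$ terms below are uniform in the frame.

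**Step 2: reading a coefficient.** Suppose that $\hat h\ne0$ on the spectrum of $\Psi_{Q,K}$, and define $\chi_{Q,K}$ by $\hat\chi_{Q,K}=\hat\Psi_{Q,K}/\overline{\hat h}$. Orthogonality gives
$$\int\chi_{Q,K}\,(h*z_{\rm b})\,dm=\ell_Q^{H+2}c_{Q,K}. \tag{6}$$
In super-resolution we also use Poisson summation, which applies because the integrand has spectrum in the open unit disc. For the same reason, $\|\chi_{Q,K}\|_{L^2(m)}=\|\chi_{Q,K}\|_2$.

We therefore observe $c_{Q,K}$ with Gaussian noise of standard deviation at most
$$\sigma\,\ell_Q^{-1-H}/\min|\hat h|, \tag{7}$$
where the minimum is over the spectrum of the atom. Since $\sum_{k>n}a_{K,k}<a_{K,n}/2$ for $n\ge n_K$, successive sign decisions recover $b_Q(n)$ for $n_K\le n\le N$ whenever this noise is smaller than $a_{K,N}/2$.

If $\sigma=0$, the coefficients $c_{Q,0}$ of the large squares reveal every bit. This proves the last claim of the theorem.

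**Step 3: the bits that can be read.** Let $\nu=\log(1/\sigma)$. Put $\Omega=\xi_h$ in super-resolution and $\Omega=(\nu/\lambda)^{1/\gamma}$ in deblurring. Interpret $t^\infty$ as $0$ for $t<1$ and as $\infty$ for $t\ge1$. Fix $0<\eta<1/4$. Regularity gives, for each fixed $v<1$ and for all $t>0$,
$$\min_{|\xi|\le v\Omega}|\hat h|\ge\sigma^{v^\gamma+o(1)},\qquad\sup_{|\xi|\ge t\Omega}|\hat h|\le C_\eta\,\sigma^{(1-\eta)t^\gamma}. \tag{8}$$

Let $M=\sup_{0<v<1}v^2(1-v^\gamma)$. Choose $v,\delta\in(0,1)$ with $(1+\delta)v<1$ such that
$$\kappa:=1-((1+\delta)v)^\gamma-\delta\quad\text{satisfies}\quad\kappa v^2\ge(1-\eta)M .$$
Let $\ell_*$ be the side with $4/\delta\le\ell_*v\Omega<8/\delta$, and let $K_*$ be the least $K$ with $\rho_K\ge\ell_*v\Omega$. Then $K_*$ is bounded in terms of $\delta$, and $\rho_{K_*}+2\le(1+\delta)\ell_*v\Omega$.

The atoms with parameters $(\ell_*,K_*)$, and those with parameters $(\ell,0)$ for $\ell\ge\ell_*$, thus have spectra in $|\xi|\le(1+\delta)v\Omega$. By (7) and (8), their coefficients are observed with standard deviation at most $\sigma^{\kappa+\delta-o(1)}$.

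Let $N$ be the largest integer with $a_{K_*,N}\ge\sigma^\kappa$. Then
$$N\sim\frac{\kappa\nu\rho_{K_*}^2}{8\log\nu}. \tag{9}$$
For a square of side $\ell_*$, we read the bits $n_{K_*}\le n\le N$ from $c_{Q,K_*}$, and the boundedly many earlier bits from $c_{Q,0}$. For a larger square, we read $b_Q(0)$ from $c_{Q,0}$. For small $\sigma$, each bit is wrong with probability at most $p=4\exp(-\sigma^{-\delta})$.

These bits include every $b_Q(n)$ such that
$$(n+2)/\ell_Q^2\le N/\ell_*^2 . \tag{10}$$
Indeed, by (2), passing to the parent multiplies $n+2$ by at most $4$, which settles the case $\ell_Q\le\ell_*$. If $\ell_Q>\ell_*$, then either $n=0$, or the bit belongs to a child with index at most $n/4$, and we continue down to side $\ell_*$.

**Step 4: the error.** Rebuild $z$ from the pilot, using the decoded bits where (10) holds and zero elsewhere. Apply $h_r$, and fix a point $u$.

The layers satisfying (10) have $\ell\ge\ell_*/\sqrt N$. Since $\sum_{Q:\ell_Q=\ell}|h_r*\Psi_{Q,K}(u)|\le C$, wrong bits contribute an rms error of at most $C\sqrt p\,(\ell_*/\sqrt N)^H$. This is smaller than any power of $\sigma$.

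Now consider a layer violating (10). Its atoms share a spectrum of area $O(\ell^{-2})$. By independence and Bessel's inequality, its rms contribution is at most
$$C\ell^Ha_{K,n}\beta_{\ell,K},\qquad\beta_{\ell,K}=\sup_{|\xi|\ge\rho_K/\ell}|\hat h(\xi/r)| .$$
We claim that, for small $\sigma$ and all such layers,
$$a_{K,n}\beta_{\ell,K}\le C\sigma^{(1-2\eta)\theta_r^\star}. \tag{11}$$
Write $\rho_K/\ell=t\Omega$, so that $\beta_{\ell,K}\le C\sigma^{(1-\eta)(t/r)^\gamma}$ by (8). If $t\ge r$, this proves (11). If $t<r$, the failure of (10), together with (9) and $\rho_{K_*}\ge\ell_*v\Omega$, gives
$$\frac{n+2}{\rho_K^2}>\frac N{(\ell_*t\Omega)^2}\ge(1-o(1))\frac{\kappa v^2\nu}{8t^2\log\nu}.$$
In particular $n\ge c\nu/\log\nu$, so $n\log(n+e)\ge(1-o(1))(n+2)\log\nu$. It follows that $a_{K,n}\le\sigma^{(1-2\eta)M/t^2}$. It remains to check that
$$M/t^2+(t/r)^\gamma\ge\theta_r^\star .$$
For $\gamma=\infty$, this holds because $M=1$ and $t<r$. For finite $\gamma$, write $t=r(\theta_r^\star)^{1/\gamma}w$. The second term equals $\theta_r^\star w^\gamma$. The first is at least $\theta_r^\star(1-w^\gamma)$, because $M\ge w^2(1-w^\gamma)$ and $(\theta_r^\star)^{1+2/\gamma}=r^{-2}$. This proves (11).

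The sum of $\ell^H(a_{K,n}\beta_{\ell,K})^\eta$ over all layers is bounded. This follows from (3), from $H<0$, and from the fact that $\sup_K\beta_{\ell,K}$ decays faster than any power of $\ell$ as $\ell\to0$. The total rms error is therefore $O(\sigma^{(1-\eta)(1-2\eta)\theta_r^\star})$, uniformly in $u$. Since $\eta$ is arbitrary, Lemma 3 gives $\theta_r\ge\theta_r^\star$.

**Step 5: the rate is positive.** Let $W$ satisfy $\mathbb E\|X_1-W\|_L^2\le D$, and take it conditionally independent of the frame and the bits given $X_1|_{\Lambda_L}$. With probability at least $1/2$, the distortion conditional on the frame is at most $2D$. Fix such a frame.

Consider the squares in $\Lambda_{L/2}$ whose side lies in $[4/B,8/B)$. There are at least $cL^2$ of them. Estimate their coefficients $c_{Q,0}$ from (6), replacing $h*z_{\rm b}$ by $(W-h*z_{\rm p})\mathbf 1_{\Lambda_L}$. The functions $\chi_{Q,0}$ form a Bessel sequence and decay rapidly, and $h*z_{\rm b}$ is bounded. The average mean squared error is thus at most $CD+o(1)$.

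Since $|c_{Q,0}-b_Q(0)|<1/2$, taking signs recovers these independent bits with average error probability below $1/4$, provided $D$ is small and $L$ is large. Fano's inequality gives
$$I(X_1|_{\Lambda_L};W)\ge I(\text{bits};W\mid\text{frame})\ge c'L^2 .$$
Hence $R_1(D)>0$, and Theorem 1 gives $\theta_r=\theta_r^\star$. ∎

### D. Proof of Theorem 3

Fix $1\le j\le J$. Let $y$ be the noisy measurement of $z_1=\Sigma_{r^{-j}}z$ on the whole plane, and let $z_2$ be a conditionally independent draw from the posterior given $y$.

The pairs $(z_1,y)$ and $(z_2,y)$ have the same law. So, almost surely, both images lie in $\mathcal Z$ and satisfy $\|y-h*z_i\|_{\rm rms}=\sigma$. By (1),
$$\|h*\Sigma_r(z_1-z_2)\|_{\rm rms}^2\le C_0^2(4\sigma^2)^\theta .$$
At each pixel, the expected squared difference is twice the minimum mean squared error. The images are bounded, so the reverse Fatou lemma and Lemma 3 show that the optimal error for $z_1$ is at most $\frac12C_0^2(4\sigma^2)^\theta$.

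Choose $D_0\le1$ with $R_0:=R_1(D_0)>0$, and let $\eta=\min\{1,(r^2-1)R_0\}$. Define $D_j$ by $C_0^2(4D_j/\eta)^\theta=D_{j-1}$. Applying Lemma 1 to $z_1$ with $\sigma^2=D_j/\eta$ gives
$$R_{r^{-j}}(D_j)-R_0/2\ge r^2\big(R_{r^{-j+1}}(D_{j-1})-R_0/2\big).$$
Hence $R_{r^{-J}}(D_J)\ge r^{2J}R_0/2$.

On the other hand, Lemma 2 with $V=4\|h\|_1^2$ bounds this rate by $\frac12\log(1/D_J)+C_h$, and the recursion gives
$$\log(1/D_J)\le\theta^{-J}\big(\log(1/D_0)+2J\log C_0+J\log(4/\eta)\big).$$
Comparing the two bounds proves the inequality. If $\mathcal Z$ is scale-invariant, it holds for every $J$, which forces $\theta r^2\le1$. ∎

### E. Proof of Theorem 4

For a finite real measure $\mu$ on $\mathbb R$, write $[\mu]_B=\|\hat\mu\|_{L^2[-B,B]}$.

**Lemma 4.** *If $(x-x_1)\cdots(x-x_n)\,\mu\ge0$ for some real numbers $x_i$, then $[\mu]_B\le C_n(B/b)^{n+1/2}[\mu]_b$ for all $B\ge b>0$.*

*Proof.* By dilation, take $b=1$. We argue by induction on $n$.

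For $n=0$, this is Wiener's argument. The function $\Delta(t)=(1-|t|)_+$ has $\hat\Delta\ge0$, so for every $a$,
$$\int|\hat\mu(t)|^2\Delta(t-a)\,dt\le\iint\hat\Delta(x-x')\,d\mu(x)\,d\mu(x')=\int|\hat\mu|^2\Delta\le[\mu]_1^2 .$$
Sum this over the integers $|a|\le B+1$.

For $n\ge1$, translate so that $x_1=0$, and normalize so that $[\mu]_1\le1$. Fix an odd function $S$ such that $S'$ is a nonnegative Schwartz function with spectrum in $[-\frac14,\frac14]$, $S'(0)>0$ and $\int S'=2$. Since $|S|\le1$, duality gives $[S\mu']_B\le[\mu']_{B+1/4}$ for every finite measure $\mu'$.

As $S(x)/x>0$, the measure $\mu_1=S\mu$ satisfies the hypothesis with $n-1$ roots. Also $[\mu_1]_{1/2}\le1$. By induction, $[\mu_1]_B\le CB^{n-1/2}$ for $B\ge1$.

The function $G=1-S^2$ is Schwartz, with spectrum in $[-\frac12,\frac12]$, and
$$\mu=G\mu+S\mu_1 .$$
The second term satisfies $[S\mu_1]_B\le CB^{n-1/2}$. For the first, $|\widehat{G\mu}(0)|\le\|G\|_2$. Moreover $xG\mu=\varphi\mu_1$, where $\varphi=xG/S$ is Schwartz, so Minkowski's inequality gives
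$$\big\|(\widehat{G\mu})'\big\|_{L^2[-B,B]}\le2\pi\int|\hat\varphi(t)|\,[\mu_1]_{B+|t|}\,dt\le CB^{n-1/2}.$$
By Cauchy–Schwarz, $|\widehat{G\mu}|\le CB^n$ on $[-B,B]$. Hence $[G\mu]_B\le CB^{n+1/2}$. ∎

The conclusion holds for any measure that changes sign at most $n$ times: merge adjacent intervals of equal sign, place a root at each junction, and replace $\mu$ by $-\mu$ if necessary.

**Proof of (4).** Let $f=z_1-z_2$ and $E(B)=\int_{|\xi|\le B}|\hat f|^2$. By the Fourier slice theorem, the derivative of the projection in direction $\omega$ has transform $2\pi it\hat f(t\omega)$. For $B\ge1$ and almost every $\omega$, Lemma 4 gives
$$\int_{B\le|t|\le2B}|\hat f(t\omega)|^2|t|\,dt\le\frac1B\int_{|t|\le2B}|t\hat f(t\omega)|^2dt\le C_nB^{2n}\int_{|t|\le1}|\hat f(t\omega)|^2|t|\,dt .$$
Integrate over $\omega$ and sum over dyadic $B$. Since oscillation is invariant under scaling, we obtain
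$$E(B)\le C_n(B/b)^{2n}E(b)\qquad\text{for all }B\ge b>0. \tag{12}$$

Choose $0<b<\min(\xi_h,1-\xi_h)$ with $\hat h\ne0$ on $|\xi|\le b$. This disc is free of aliasing, so $\|h*f\|_{\ell^2}^2\ge cE(b)$. Each frequency has a bounded number of aliases within the band, so $\|h*\Sigma_rf\|_{\ell^2}^2\le Cr^2E(r\xi_h)$. Now (12) gives (4).

**Subanalytic families.** A convergent parametric integral of a globally subanalytic function is a sum of products of globally subanalytic functions and logarithms of positive ones [20]. The projection of $F(a,\cdot)-F(a',\cdot)$ is therefore definable, as a function of $(a,a',\omega,t)$, in the structure $\mathbb R_{\rm an,exp}$, which is o-minimal [21].

By the monotonicity theorem and uniform finiteness [22], there is an integer $k_0$, independent of $(a,a',\omega)$, such that at most $k_0$ points cut $\mathbb R$ into open intervals on which the projection is continuous and monotone. The projection is bounded and compactly supported. Its derivative is thus a finite measure that changes sign at most $2k_0$ times.

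**Triangles.** For all but finitely many directions, the projection of a difference is continuous and piecewise polynomial of degree at most $q+1$, with at most $6T$ knots. Its derivative changes sign at most $6T(q+1)$ times.

For the lower bound, take the horizontal finite difference of order $2T-1$ of the indicator of a triangle. It has $T$ positive and $T$ negative terms, so it is a difference $f$ of two admissible images. Shrink the whole configuration to the origin. After normalization, $f$ tends to the derivative of order $2T-1$ of a Dirac mass, which $\Sigma_r$ multiplies by $r^{2T+1}$. The samples of the corresponding derivative of $h$ are not all zero, because $\hat h(0)\ne0$ and low frequencies are not aliased. Hence
$$r^{-1}\|h*\Sigma_rf\|_{\ell^2}\,/\,\|h*f\|_{\ell^2}\longrightarrow r^{2T},$$
and no smaller exponent is possible in (4). ∎
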